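# A Greedy-type Algorithm in m-term Approximation for Besov Classes with Mixed Smoothness: Simultaneous Optimality in Integral and Uniform Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$-term approximation by tensor products of compactly supported orthogonal wavelets of bounded variation in dimension $d\ge2$. The periodic Besov classes $MB^r_{p,\theta}$ with mixed smoothness are defined through the wavelet coefficients. We construct one deterministic algorithm, independent of $p,q,r,\theta$, which attains the order of best $m$-term approximation in every $L_q$, $1<q\le\infty$, whenever $0<p,\theta\le\infty$ and $r>\max\{1/p,1/2\}$. The bound $1/2$ is sharp: if $d\ge3$, $1/p<r\le1/2$ and $1/\theta<r+1/2$, then no $m$-term method is optimal in both $L_2$ and $L_\infty$.

## 1. Introduction

When a function is compressed to $m$ wavelets, one usually knows neither its smoothness nor the norm in which the result will be judged. It is therefore desirable to have a single approximant that is good in all norms.

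Let $\Psi$ be a dictionary, and let $\Sigma_m$ consist of the linear combinations of at most $m$ of its elements. For a function $f$ and a class $\mathbf B$ put
$$\sigma_m(f,\Psi)_q:=\inf_{g\in\Sigma_m}\|f-g\|_q,\qquad \sigma_m(\mathbf B,\Psi)_q:=\sup_{f\in\mathbf B}\sigma_m(f,\Psi)_q .$$
A *method* is any sequence of maps $U_m:\mathbf B\to\Sigma_m$. Its error is $e_q(U_m):=\sup_{f\in\mathbf B}\|f-U_mf\|_q$. It is *optimal in $L_q$* if $e_q(U_m)\le C\sigma_m(\mathbf B,\Psi)_q$ with $C$ independent of $m$.

For mixed smoothness and $1<q<\infty$, the order of $\sigma_m$ is known in wide parameter ranges; see Temlyakov [12], Hansen and Sickel [6], and the survey [4]. Birgé and Massart [3] found an algorithm for isotropic Besov classes that needs neither $q$ nor the smoothness. Ye and He [15] carried it over to $MB^r_{p,\theta}$ for $1<p,q<\infty$ and $\theta\ge2$.

The uniform norm is harder. Upper bounds for entropy numbers and sparse trigonometric approximation were obtained by Belinsky [1], Temlyakov [13], and Temlyakov and Ullrich [14], who also comment on wavelets. Bilyk, Neumayer and Ullrich [2] recently found the sharp orders of entropy numbers and Kolmogorov widths for $r>1/2$ and $p,\theta\ge2$; see also [8]. Käßemodel, Pozharska and Ullrich [7] did the same for hyperbolic cross approximation when $p=\theta=\infty$. These results concern one norm at a time.

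We ask whether the independence of $q$ in the theorem of Ye and He can be extended to $q=\infty$. Let $d\ge3$, $\theta\ge2$ and $r>1/p$. We show that this is possible exactly when $r>1/2$. Even then it cannot be done by selecting terms of the expansion, as the algorithms of [3, 15] do. Our algorithm also enlarges some small coefficients, to compensate for those it discards.

## 2. Main Results

We write $A\ll B$ if $A\le CB$, and $A\asymp B$ if $A\ll B\ll A$. Constants may depend on $d,\psi,p,q,r,\theta$. We put $a_+:=\max\{a,0\}$, and $|s|:=s_1+\dots+s_d$ for $s\in\mathbb N_0^d$. A dyadic box in $[0,1)^d$ has *shape* $s$ if its sides are $2^{-s_1},\dots,2^{-s_d}$. Throughout, $d\ge2$ and $m\ge3$.

Let $\psi$ be the real orthonormal wavelet of a multiresolution analysis. Assume that $\psi$ and the scaling function are compactly supported, right-continuous and of bounded variation. Examples are the Haar wavelet and all $C^1$ Daubechies wavelets. On $[0,1)$, level $0$ consists of the constant $1$. Level $j\ge1$ consists of the periodizations of $\psi(2^{j-1}x-k)$, $0\le k<2^{j-1}$.

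The tensor products form an orthogonal basis $\Psi=\{\psi_I\}$, and we write $f=\sum f_I\psi_I$. Let $\rho(s)$ be the set of indices with levels $s_1,\dots,s_d$, and let $\delta_sf:=\sum_{I\in\rho(s)}f_I\psi_I$. By right-continuity, the supremum and the essential supremum of a finite wavelet sum agree. We use three standard properties.

1) We have $2^{|s|-d}\le|\rho(s)|\le2^{|s|}$, and $\|\psi_I\|_2^2\asymp2^{-|s|}$ for $I\in\rho(s)$. The support of such a $\psi_I$ meets $O(1)$ boxes of shape $s$, and each of these boxes meets $O(1)$ such supports. Hence
$$\Big\|\sum_{I\in\Omega}|\psi_I|\Big\|_q\ll(2^{-|s|}|\Omega|)^{1/q},\qquad \Omega\subset\rho(s),\quad1\le q\le\infty. \tag{1}$$

2) By the Littlewood–Paley and Minkowski inequalities,
$$\|f\|_q\ll\Big(\sum_s\|\delta_sf\|_q^2\Big)^{1/2},\qquad2\le q<\infty. \tag{2}$$

3) If $P$ involves only levels $s_1,\dots,s_d\le n$, where $n\ge1$, then for every $\lambda>0$
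$$\|P\|_\infty\ll\|P\|_{2n}\le\frac{2n}{\lambda}\Big(\int\cosh(\lambda P)\,dx\Big)^{1/(2n)}. \tag{3}$$
The first inequality follows from Hölder's inequality, because the kernel of the projection onto these levels has $L_1$ norm $O(1)$ in each argument and is bounded by $O(2^{nd})$.

For $0<p,\theta\le\infty$, let $\mathbf B=MB^r_{p,\theta}$ be the unit ball of the quasi-norm
$$\|f\|_{B^r_{p,\theta}}:=\Big(\sum_s2^{r|s|\theta}\Big(2^{-|s|}\sum_{I\in\rho(s)}|f_I|^p\Big)^{\theta/p}\Big)^{1/\theta},$$
with the usual changes for infinite exponents. When $\psi$ is regular enough for the given parameters, this is the usual Besov class with mixed smoothness [4].

**Algorithm $A_m$.** Rank the indices in each $\rho(s)$ by decreasing $|f_I|$. Here and below, ties are broken in a fixed way. For $h=0,1,\dots$ put
$$\mu:=\frac m{10(h+1)^2},\qquad n:=\lceil\log_2m\rceil+h,$$
and perform the following steps.

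*Step 1 (layers).* For $|s|\ge h$ let $k_s:=2^{|s|-h}$. The *layer* $s$ consists of the indices of $\rho(s)$ with rank in $[k_s,2k_s)$. Let $\alpha_s$ be the largest $|f_I|$ in it, or $0$ if it is empty. The layer is *short* if $k_s\le\mu/n$, and *long* otherwise.

*Step 2 (selection).* Define weights and thresholds by
$$w_s^{(1)}:=\alpha_s^2,\qquad w_s^{(2)}:=\alpha_s\mathbf 1_{\{s\text{ long}\}},\qquad w_s^{(3)}:=\alpha_s\sqrt{k_s}\,\mathbf 1_{\{s\text{ short}\}},$$
$$\tau_i:=\inf\Big\{\tau>0:\sum_s\min\{k_s,w_s^{(i)}/\tau\}\le\mu\Big\},\qquad i=1,2,3.$$
Keep all terms of layer $s$ if $w_s^{(i)}>\tau_ik_s$ for some $i$.

*Step 3 (greedy rounding).* Let $\Gamma$ consist of the indices with $f_I\ne0$ in the short layers that were not kept. Skip this step if $\Gamma$ is empty. Otherwise $\zeta:=\sqrt\mu\,\tau_3>0$, and $|f_I|\le t_I:=\tau_3\sqrt{k_s}$ for $I\in\Gamma\cap\rho(s)$. For $\xi\in\{0,1\}^\Gamma$ put
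$$R:=\sum_{I\in\Gamma}(f_I-\xi_It_I\operatorname{sgn}f_I)\psi_I,$$
$$\Phi_0:=\sum_{I\in\Gamma}\xi_I,\qquad\Phi_1:=\int(\cosh(R/\zeta)-1)\,dx,\qquad\Phi_2:=\int\cosh(\sqrt n\,R/\zeta)\,dx .$$
Let $\mathbb E$ refer to independent $\xi_I$ with means $|f_I|/t_I$. Put $\Phi:=\sum_j\Phi_j/\mathbb E\Phi_j$, omitting terms of mean zero. Fix the $\xi_I$ one at a time. Each time choose, among the values of positive probability, one that minimizes the conditional expectation of $\Phi$. Output the terms $\xi_It_I(\operatorname{sgn}f_I)\psi_I$.

Let $A_mf$ be the sum over $h$ of the terms produced in Steps 2 and 3. Let $G_mf$ be the sum of those produced in Step 2 alone.

We count the terms. Letting $\tau$ decrease to $\tau_i$ gives
$$\sum_{w_s^{(i)}>\tau_ik_s}k_s\le\mu,\qquad\sum_{w_s^{(i)}\le\tau_ik_s}w_s^{(i)}\le\mu\tau_i. \tag{4}$$
The conditional expectation in Step 3 never increases, so the final choice satisfies
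$$\Phi_j\le3\,\mathbb E\Phi_j,\qquad j=0,1,2. \tag{5}$$
By (4), $\mathbb E\Phi_0\le\mu$. Each $h$ therefore contributes at most $6\mu$ terms. Since $\sum_h6\mu=\pi^2m/10<m$, both $A_mf$ and $G_mf$ lie in $\Sigma_m$.

Put $r_1:=(1/p-\min\{1/2,1/q\})_+$ and
$$\gamma:=(d-1)\Big(r+\frac12-\frac1\theta\Big),\qquad\gamma':=(d-1)\Big(1-\frac1\theta\Big)+r,$$
$$\gamma_q:=\gamma_+\quad(q<\infty),\qquad\gamma_\infty:=\max\Big\{0,\ r+1-\frac1\theta,\ \gamma+\frac12,\ \gamma'\Big\}.$$
Call the parameters *regular* if $r>1/2$, or $\theta\le1$, or $d=2$.

**Theorem 1.** *Let $0<p,\theta\le\infty$, $1<q\le\infty$ and $r>r_1$. For regular parameters,*
$$\|f-A_mf\|_q\ll m^{-r}(\ln m)^{\gamma_q}\|f\|_{B^r_{p,\theta}}. \tag{6}$$
*For the remaining parameters, (6) holds when $q=\infty$, with an extra factor $(\ln\ln m)^{1-1/\theta}$ if $r=1/2$. For $q<\infty$, the algorithm $G_m$ satisfies (6) whether or not the parameters are regular.*

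**Theorem 2.** *Let $0<p,\theta\le\infty$, $1<q\le\infty$ and $r>r_1$. If the parameters are regular or $q<\infty$, then*
$$\sigma_m(\mathbf B,\Psi)_q\asymp m^{-r}(\ln m)^{\gamma_q}.$$
*In the remaining case, $\sigma_m(\mathbf B,\Psi)_\infty\gg(m\ln\ln m)^{-r}(\ln m)^{\gamma_\infty}$.*

**Theorem 3.** *Let $r>1/p$ and $1/\theta<r+1/2$, and let $U_m$ be any method.*

*(i) If $U_mf$ is always a sum of terms $f_I\psi_I$ of the expansion of $f$, then*
$$e_\infty(U_m)\gg m^{-r}(\ln m)^{(d-1)(r+1-1/\theta)}. \tag{7}$$

*(ii) If $r\le1/2$ and $e_2(U_m)\le C_0\,\sigma_m(\mathbf B,\Psi)_2$, then (7) holds with a constant depending also on $C_0$.*

*(iii) If $r<1/2$, then*
$$e_\infty(U_m)^{1-2r}\,e_2(U_m)^{2r}\gg m^{-r}(\ln m)^{(d-1)(1-1/\theta)},$$
*and $A_m$ attains this order.*

**Corollary.** *Let $d\ge3$, $r>1/p$ and $1/\theta<r+1/2$. A method that is optimal in both $L_2$ and $L_\infty$ exists if and only if $r>1/2$. In that case $A_m$ is optimal in every $L_q$, $1<q\le\infty$.*

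**Remark.** The condition $1/\theta<r+1/2$ holds throughout the range $\theta\ge2$ of [15]. Under it, the logarithmic exponent in (7) exceeds $\gamma_\infty$ by $(d-2)\min\{r,1/2\}$. The Corollary therefore follows from the three theorems. For the same reason, the algorithm of [15] is not optimal in $L_\infty$ when $d\ge3$.

We claim no novelty for the order of $\sigma_m$ at a fixed finite $q$. For parameters that are not regular, we determine $\sigma_m(\mathbf B,\Psi)_\infty$ only up to a power of $\ln\ln m$. This gap does not affect the Corollary.

## 3. Proofs of Main Results

We first estimate the thresholds for a fixed $h$. Put
$$\beta_s:=\alpha_sk_s^r,\qquad\gamma_*:=\max\{\gamma,\ \gamma'-1/2,\ r+1/2-1/\theta\}.$$
Then $\gamma_\infty=(\gamma_*+1/2)_+$. The identities
$$\gamma'-\tfrac12=\gamma-(d-2)\big(r-\tfrac12\big)=r+\tfrac12-\tfrac1\theta+(d-2)\big(1-\tfrac1\theta\big)$$
show that, for regular parameters, $\gamma_*\le\gamma_+$ and $\gamma'$ can be omitted from the definition of $\gamma_\infty$.

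**Lemma 1.** *If $\|\beta\|_{\ell_\theta}\le1$, then*
$$\sqrt{\mu\tau_1}\ll\mu^{-r}n^{\gamma_+},\qquad\mu\tau_2\ll\mu^{-r}n^{\gamma_\infty},\qquad\sqrt\mu\,\tau_3\ll\mu^{-r}n^{\gamma_*},$$
*except that the last bound carries the extra factor $(\ln n)^{1-1/\theta}$ when $d\ge3$, $r=1/2$ and $\theta>1$.*

**Proof.** Put $N:=n^{d-1}$. The number of layers with $k_s=2^i$ is at most
$$(i+h+1)^{d-1}\ll N\big(1+(i-\log_2m)_+\big)^{d-1}.$$
Apply Hölder's inequality for each $i$ and sum over $i$. For $0<Y\le m$, finite $v\in(0,\theta]$ and $\varepsilon>0$, this gives
$$\sum_{k_s>Y}\beta_s^vk_s^{-\varepsilon}\ll N^{1-v/\theta}Y^{-\varepsilon},\qquad\sum_{k_s\le Y}\beta_s^vk_s^{\varepsilon}\ll N^{1-v/\theta}Y^{\varepsilon}. \tag{8}$$
Choose $X\asymp\mu/N$, $X\le\mu$, such that $\sum_{k_s\le X}k_s\le\mu/2$. Since $\min\{x,y\}\le x^{1-\kappa}y^\kappa$ for $0<\kappa\le1$,
$$\tau_i^\kappa\le\frac2\mu\sum_{k_s>X}k_s^{1-\kappa}\big(w_s^{(i)}\big)^\kappa. \tag{9}$$

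For $i=1$, the summand in (9) is $\beta_s^vk_s^{1-v(r+1/2)}$ with $v=2\kappa$. If $\gamma\le0$, take $1/v=r+1/2$. Then $v\ge\theta$, the sum is at most $1$, and $\sqrt{\mu\tau_1}\ll\mu^{-r}$. If $\gamma>0$, take $v=\min\{2,\theta\}$. Then (8) gives $\sqrt{\tau_1}\ll N^{-1/\theta}X^{-r-1/2}$, as required.

For $i=2$, the summand is $\beta_s^\kappa k_s^{1-\kappa(r+1)}$, and only $k_s>\mu/n$ occur. If $1/\theta\ge r+1$, the choice $\kappa=1/(r+1)$ gives $\mu\tau_2\ll\mu^{-r}$. Otherwise take $\kappa=\min\{1,\theta\}$. Then (8) gives
$$\mu\tau_2\ll\mu^{-r}N^{1/\kappa-1/\theta}n^{r+1-1/\kappa}.$$
The total exponent of $n$ is $r+1-1/\theta$ or $\gamma'$.

For $i=3$, take $\kappa=\min\{1,\theta\}$ and put $z:=1-\kappa(r+1/2)$. We sum $\beta_s^\kappa k_s^z$ over $X<k_s\le\mu/n$. If $z<0$, (8) gives $\sqrt\mu\,\tau_3\ll\mu^{-r}n^\gamma$. If $z>0$, it gives
$$\sqrt\mu\,\tau_3\ll\mu^{-r}N^{1/\kappa-1/\theta}n^{r+1/2-1/\kappa},$$
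where the total exponent of $n$ is $r+1/2-1/\theta$ or $\gamma'-1/2$. If $z=0$, there are $O(N(1+\ln(N/n)))$ summands. Hölder's inequality then gives the last bound multiplied by $(1+\ln(N/n))^{1/\kappa-1/\theta}$. This factor equals $1$ unless $d\ge3$ and $\theta>1$, and in that case $z=0$ means $r=1/2$. ∎

**Lemma 2.** *The function $R$ chosen in Step 3 satisfies*
$$\|R\|_q\ll2^{-h/q}\zeta\quad(2\le q<\infty),\qquad\|R\|_\infty\ll\sqrt n\,\zeta .$$

**Proof.** For random $\xi$, the value $R(x)$ is a sum of independent centered variables. Each is $O(\zeta/\sqrt n)$, because $t_I\le\tau_3\sqrt{\mu/n}$. The variance is at most
$$V(x):=\sum_{I\in\Gamma}t_I|f_I|\psi_I(x)^2 .$$
On layer $s$ we have $t_I|f_I|\le\tau_3w_s^{(3)}$. So (1) and (4) give $V\ll\zeta^2$ and $\int V\ll2^{-h}\zeta^2$.

For $|\lambda|\le\sqrt n/\zeta$, Taylor's formula and independence give $\mathbb Ee^{\lambda R(x)}\le e^{C\lambda^2V(x)}$. Hence $\mathbb E\Phi_1\ll2^{-h}$ and $\mathbb E\Phi_2\le e^{Cn}$. The first assertion follows from (5) and $|y|^q\ll\cosh y-1$. All indices in $\Gamma$ have $|s|\le n$, so the second follows from (5) and (3). ∎

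**Proof of Theorem 1.** It suffices to treat $q\ge2$ and $f\in\mathbf B$. The ranking gives $\alpha_s\le k_s^{-1/p}\|(f_I)_{I\in\rho(s)}\|_{\ell_p}$, so
$$\|\beta\|_{\ell_\theta}\le2^{-h(r-1/p)}. \tag{10}$$
The contribution of $h$ to $f-A_mf$ is $R+\Theta$, where $\Theta$ is the sum of the discarded long layers. By (1), layer $s$ has $L_q$ norm $\ll2^{-h/q}\alpha_s$. Therefore (2) and (4) give
$$\|\Theta\|_q\ll2^{-h/q}\sqrt{\mu\tau_1}\quad(q<\infty),\qquad\|\Theta\|_\infty\ll\mu\tau_2 .$$
The quantities $\sqrt{\tau_1},\tau_2,\tau_3$ are homogeneous of degree one in $\beta$. Suppose that the extra factor in Lemma 1 is absent. Then Lemmas 1 and 2 and (10) yield
$$\|f-A_mf\|_q\ll m^{-r}\sum_{h\ge0}2^{-h(r-1/p+1/q)}(h+1)^{2r}(\ln m+h)^{g}\ll m^{-r}(\ln m)^{g}, \tag{11}$$
where $g=\max\{\gamma_+,\gamma_*\}$ for $q<\infty$, and $g=\gamma_\infty$ for $q=\infty$. For regular parameters, $g=\gamma_q$. When the extra factor is present, the same summation multiplies the result by $(\ln\ln m)^{1-1/\theta}$.

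The bound for $\|\Theta\|_q$ with $q<\infty$ also holds for the sum of all layers not kept in Step 2. This proves the assertion about $G_m$. ∎

For the lower bounds we use wavelets that fit inside dyadic boxes. Fix integers $a\ge1$ and $k_0$ such that $\phi(x):=\psi(2^{a-1}x-k_0)$ vanishes outside $(0,1)$. Fix an integer $b$ with $2^b\ge d$ such that the step function $\bar\phi$, obtained by averaging $\phi$ over the dyadic intervals of length $2^{-b}$, is not zero. With $\{\cdot\}$ denoting the fractional part, put
$$\phi_s(x):=\prod_j\phi(\{2^{s_j}x_j\}),\qquad\chi_s(x):=\prod_j\operatorname{sgn}\bar\phi(\{2^{s_j}x_j\}).$$
For a box $Q$ of shape $s$, the function $\phi_s\mathbf 1_Q$ has mean zero and is an element of $\Psi$ with levels $s_j+a$. The function $\chi_s$ depends only on the binary digits $s_j+1,\dots,s_j+b$ of the coordinates $x_j$, and
$$\int\chi_s\phi_s\,dx=c_0:=\|\bar\phi\|_1^d>0. \tag{12}$$

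An approximant may use arbitrarily fine wavelets, so there are too many spectra for a direct counting argument. In the next lemma we count on a random slice of the cube, which most fine wavelets miss.

**Lemma 3.** *There are $c>0$, $L_0\ge2$ and $\ell_0$, depending only on $d$ and $\psi$, with the following property. Let $\ell\ge\ell_0$, $L\ge L_0$ and $J\ge1$ be integers, let $1\le H\le\ell^{d-2}$, and suppose that*
$$LJ^{d-1}\le c\,\ell H\,2^{(\ell-J)(1-1/L)}. \tag{13}$$
*Then some $F=\sum_{|s|=\ell+ad}\delta_sF$ with $|F_I|\le3\sqrt H$ satisfies $\sigma_m(F,\Psi)_\infty\ge c\,\ell^{d-1}$ for all $m\le2^JJ^{d-1}$.*

**Proof.** Put
$$m:=2^JJ^{d-1},\qquad N:=\ell^{d-1},\qquad D:=2^{\ell(1-1/L)},\qquad M:=m2^{-J/L}.$$
Then (13) reads $LM\le c\ell HD$.

Write $x=(y,u)$, where $u$ collects the binary digits of all coordinates in positions divisible by $L$, and $y$ collects the others. Discarding a null set, we consider only those $u$ with infinitely many zeros and ones in each coordinate. Write $y\sim_sy'$ if, for each $j$, the $j$-th coordinates of $y$ and $y'$ agree in the positions up to $s_j$. For uniformly random $y'$, the probability of this event does not depend on $y$ and is at most $2^{-|s|(1-1/L)}$.

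Let $S$ be the set of $s$ with $|s|=\ell$ for which no number $s_j+i$, $1\le i\le b$, is divisible by $L$. This excludes at most $db(\ell+b)(\ell+1)^{d-2}/L$ shapes, so $|S|\asymp N$ if $L_0$ is large. For $s\in S$, the function $\chi_s$ depends only on $y$.

Let $T:=\lfloor\eta HD\rfloor$, where $\eta\in(0,1]$ will be chosen at the end. Until then, all constants are independent of $\eta,\ell,L,J,H$. Take independent uniform points $y^1,\dots,y^T$ and independent uniform signs $\epsilon_1,\dots,\epsilon_T$. Let $\operatorname{cl}$ be the nearest point map of $\mathbb R$ onto $[-3\sqrt H,3\sqrt H]$, and define
$$Y_s(y):=\sum_{i=1}^T\epsilon_i\chi_s(y^i)\mathbf 1_{\{y^i\sim_sy\}},\qquad F(y,u):=\sum_{s\in S}\operatorname{cl}(Y_s(y))\,\phi_s(y,u).$$
Since $Y_s$ is constant on boxes of shape $s$, the function $F$ has the required form. It has finitely many realizations.

*(a) An exponential moment.* Fix $x=(y,u)$ and put $k(y'):=\#\{s\in S:y\sim_sy'\}$. Let $t$ be the largest vector in $\{0,\dots,\ell\}^d$ with $y\sim_ty'$. If $|t|<\ell$, then $k=0$. If $|t|=\ell+i$ with $i\ge0$, counting the vectors $s\le t$ with $|s|=\ell$ gives
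$$k\le\min\{(i+1)^{d-1},\ (i+1)(\ell+1)^{d-2}\}.$$
For uniform $y'$, we have $\mathbb P(|t|=\ell+i)\le(\ell+1)^{d-1}D^{-1}2^{-i/2}$.

Put $A:=\|\phi\|_\infty^d$, $c_1:=2^{-d}/A$ and $\lambda:=c_1\ell/N$. Then $\lambda Ak\le(i+1)/4$, and so
$$\mathbb E\big(e^{\lambda Ak}-1-\lambda Ak\big)\ll\frac{\lambda^2N}{D}\sum_{i\ge0}(i+1)^{2d-2}e^{i/4}2^{-i/2}\ll\frac{\lambda^2N}{D}.$$

Let $F^{(i)}$ be defined like $F$, but without the pair $(y^i,\epsilon_i)$. Let $\mathbb E_i$ denote conditioning on the first $i$ pairs, and put $W_i:=\mathbb E_i(F(x)-F^{(i)}(x))$. Since $\operatorname{cl}$ is 1-Lipschitz, $|W_i|\le Ak(y^i)$. The martingale differences of $F(x)$ are $W_i-\mathbb E_{i-1}W_i$, and
$$\mathbb E_{i-1}e^{\pm\lambda(W_i-\mathbb E_{i-1}W_i)}\le\exp\mathbb E_{i-1}\big(e^{\pm\lambda W_i}-1\mp\lambda W_i\big)\le e^{C\lambda^2N/D}.$$
By symmetry $\mathbb EF(x)=0$. Also $T\lambda^2N/D\le c_1^2\eta\ell$, because $H\le\ell^{d-2}$. Hence
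$$\mathbb E\cosh(\lambda F(x))\le e^{C_1\eta\ell}. \tag{14}$$
By (3) with $n=\ell+a$ and Jensen's inequality, it follows that $\mathbb E\|F\|_\infty^2\ll N^2$.

*(b) The values at the sample points.* Let $u$ be uniform and independent of the pairs, and put
$$Z:=\frac1T\sum_{i=1}^T\epsilon_iF(y^i,u).$$
Write $Y_s(y^1)=\epsilon_1\chi_s(y^1)+Y'$. Given $(y^1,\epsilon_1,u)$, the variable $Y'$ has a fixed symmetric law with variance at most $T/D\le H$. For $z\in\{0,\pm1\}$ we therefore have $\mathbb E\operatorname{cl}(z+Y')=z\vartheta_s$, where
$$\vartheta_s=\tfrac12\mathbb E\big(\operatorname{cl}(Y'+1)-\operatorname{cl}(Y'-1)\big)\ge\mathbb P(|Y'|\le2\sqrt H)\ge\tfrac34 .$$
By (12), $\mathbb EZ=c_0\sum_{s\in S}\vartheta_s\ge2c_2N$ for a constant $c_2>0$. Also $\mathbb EZ^2\le\mathbb E\|F\|_\infty^2\ll N^2$. The Cauchy–Schwarz inequality gives $\mathbb P(Z\ge c_2N)\ge p_0$ for a constant $p_0>0$.

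*(c) Counting on a slice.* Put $\varepsilon:=c_2/8$. Suppose that every realization $F$ has some $g_F\in\Sigma_m$ with $\|F-g_F\|_\infty\le\varepsilon N$.

Call $I\in\rho(s)$ *active at $u$* if $\psi_I(\cdot,u)\not\equiv0$, and give it the weight $\omega_I:=2^{(|s|-J)_+/L}$. By property 1), $I$ is active with probability $\ll2^{-|s|/L}$. By the same property, for every $u$,
$$\#\{\text{active }I\text{ with }|s|=j\}\ll(j+1)^{d-1}2^{j(1-1/L)}. \tag{15}$$
Let $W$ be the total weight of the active indices used by $g_F$. Those with $|s|\le J$ contribute $O(M)$ by (15). The others contribute $O(m2^{-J/L})$ on average over $u$. Thus $\mathbb EW\ll M$.

By Markov's inequality, there is a constant $K$ such that the four conditions
$$Z\ge c_2N,\qquad\|F\|_\infty\le KN,\qquad W\le KM,\qquad\int\cosh(\lambda F(y,u))\,dy\le Ke^{C_1\eta\ell} \tag{16}$$
hold together with probability at least $p_0/2$. Fix $u$ for which their conditional probability is at least $p_0/2$.

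Since $e^{-2L\omega_I}\le4^{-(|s|-J)_+}$, (15) gives $\sum_{I\text{ active}}e^{-2L\omega_I}\ll M$. The number of sets of active indices with total weight at most $KM$ is therefore at most
$$e^{2LKM}\prod_{I\text{ active}}(1+e^{-2L\omega_I})\le e^{CLM}.$$
Each such set spans a space of functions of $y$ of dimension at most $KM$. In the supremum norm, the ball of radius $(K+\varepsilon)N$ in this space has an $\varepsilon N$-net with at most $e^{CM}$ elements.

We obtain a nonrandom family $\mathcal G$ with $\ln|\mathcal G|\le C_2LM$ such that, whenever (16) holds, $F(\cdot,u)$ is within $2\varepsilon N$ of some $G\in\mathcal G$. As $\lambda N=c_1\ell$, this $G$ satisfies
$$\int\cosh(\lambda G)\,dy\le Ke^{(C_1\eta+2\varepsilon c_1)\ell},\qquad\sum_i\epsilon_iG(y^i)\ge T(c_2-2\varepsilon)N .$$
Choose $\eta$ with $C_1\eta\le c_1c_2/8$. For a fixed $G$ satisfying the first inequality, the probability of the second is at most
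$$e^{-T(c_2-2\varepsilon)c_1\ell}\Big(\int\cosh(\lambda G)\,dy\Big)^T\le e^{-c_1c_2T\ell/4},$$
provided $\ell_0$ is large. Consequently
$$p_0/2\le\exp(C_2LM-c_1c_2T\ell/4).$$
For large $\ell_0$ we have $T\ge\eta HD/2$, so this contradicts (13) when $c$ is small and $\ell_0$ is large. Hence some realization has $\sigma_m(F,\Psi)_\infty\ge\varepsilon N$. ∎

**Proof of Theorem 2.** The upper bounds follow from Theorem 1. For the lower bounds we may assume, by monotonicity, that $m$ is large.

Let $S$ consist either of one shape or of all shapes with $|s|=\ell$. Choose $\ell$ so that $\Omega:=\bigcup_{s\in S}\rho(s)$ satisfies $2m\le|\Omega|\ll m$, and put $f:=\sum_{I\in\Omega}\psi_I$. If $g\in\Sigma_m$ has index set $\Lambda$, put $v:=\sum_{I\in\Omega\setminus\Lambda}\psi_I$. Orthogonality gives $\int(f-g)v\gg|S|$. For the conjugate exponent $q'<\infty$, (1) and (2) give $\|v\|_{q'}\ll|S|^{1/2}$. Hence
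$$\sigma_m(\mathbf B,\Psi)_q\gg2^{-r\ell}|S|^{1/2-1/\theta}\asymp m^{-r}|S|^{r+1/2-1/\theta}.$$
The two choices of $S$ give the lower bound $m^{-r}(\ln m)^{\gamma_+}$ for all $1<q\le\infty$.

Now let $q=\infty$, and let $J$ be minimal with $2^JJ^{d-1}\ge m$. Whenever Lemma 3 applies, normalizing $F$ gives
$$\sigma_m(\mathbf B,\Psi)_\infty\gg H^{-1/2}2^{-r\ell}\ell^{(d-1)(1-1/\theta)}. \tag{17}$$
Take $L=L_0$, $\ell=J+C$ with a large integer constant $C$, and $H=\ell^{d-2}$. Then (13) holds, and (17) gives $m^{-r}(\ln m)^{\gamma+1/2}$.

For $d=2$ this bound is $m^{-r}(\ln m)^{r+1-1/\theta}$. It remains valid for $d>2$: consider functions of $x_1,x_2$ only. Integration in $x_3,\dots,x_d$ does not increase the uniform norm, and it maps $\Sigma_m$ into the bivariate $\Sigma_m$. This completes the regular case.

For the remaining parameters, $\gamma_\infty=\gamma'$. Take
$$H=1,\qquad L=\lceil\log_2J\rceil,\qquad\ell=J+\lceil\log_2(2^dc^{-1}LJ^{d-2})\rceil .$$
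For large $J$ we have $\ell-J\le dL$, so (13) holds. Since $2^\ell\asymp m\ln\ln m/\ln m$, (17) gives the assertion. ∎

To compare the two norms, we need a measure whose $L_2$-normalized wavelet coefficients are small at every level.

**Lemma 4.** *For every $\ell\in3b\mathbb N$ there is a signed measure $\nu$ of total variation at most $2$ such that the numbers $\nu_I:=\int\psi_I\,d\nu$ satisfy*
$$|\nu_I|\ll2^{-(\ell+|s|)/2}\,2^{-\left|\ell-|s|\right|/6}\qquad(I\in\rho(s)), \tag{18}$$
$$\sum_{|s|=\ell+ad}\ \sum_{I\in\rho(s)}|\nu_I|\gg\ell^{d-1}. \tag{19}$$

**Proof.** Write $\ell=3bk$. Identify strings of $b$ binary digits with the elements of the field $\mathbb F$ of order $2^b$. Fix distinct $z_1,\dots,z_d\in\mathbb F$ and shifts $v_{j,i}\in\mathbb F$, where $1\le j\le d$ and $i\ge0$. Let $P$ be a uniformly random polynomial over $\mathbb F$ of degree less than $k$. For each $j$ write $P(z)=\sum_{i\ge0}P_{j,i}(z-z_j)^i$.

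Define a random point $x$ as follows. Cut the digits of $x_j$ into groups of length $3b$, numbered $i=0,1,\dots$. The first $b$ digits of group $i$ are $P_{j,i}+v_{j,i}$. All other digits are independent and uniform. Let $\pi$ be the law of $x$, and put $\nu:=\pi-dx$. The coordinate marginals of $\pi$ have no atoms.

Let $Q$ be a box of shape $t\in3b\mathbb N_0^d$. If $|t|\le\ell$, the Chinese remainder theorem gives $\pi(Q)=2^{-|t|}$. If $|t|\ge\ell$, at most one polynomial is compatible with $Q$, so $\pi(Q)\le2^{-\ell/3-2|t|/3}$. For an arbitrary shape $t$, rounding its entries up or down to multiples of $3b$ gives
$$\nu(Q)=0\quad(|t|\le\ell-3bd),\qquad|\nu|(Q)\ll2^{-\ell/3-2|t|/3}\quad(|t|>\ell-3bd). \tag{20}$$
With property 1), this proves (18) for $|s|>\ell-3bd$.

Let $|s|\le\ell-3bd$. Expand the $j$-th factor of $\psi_I$ into its dyadic average at scale $2^{-s_j}$ and the subsequent martingale differences. This gives $\psi_I=\sum_{t\ge s}\Delta_t$, where $\Delta_t$ is constant on boxes of shape $t$. Bounded variation gives $\|\Delta_t\|_1\ll2^{-|t|}$. The rectangular partial sums converge boundedly outside countably many coordinate hyperplanes, which are $|\nu|$-null. By (20),
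$$|\nu_I|\ll\sum_{i>\ell-3bd}(i-|s|+1)^{d-1}2^{-\ell/3-2i/3}\ll(\ell-|s|+1)^{d-1}2^{-\ell}\ll2^{-\ell+(\ell-|s|)/3}.$$
This is (18).

Finally, let $s\in3b\mathbb N_0^d$ and $|s|=\ell$. A box $Q$ of shape $s$ determines $P$, so $\chi_s$ is $\pi$-almost everywhere constant on $Q$. Therefore
$$\sum_Q\Big|\int_Q\phi_s\,d\nu\Big|=\sum_Q\Big|\int_Q\phi_s\,d\pi\Big|\ge\int\chi_s\phi_s\,d\pi .$$
The average of $\pi$ over independent uniform shifts is Lebesgue measure. By (12), the right side has mean $c_0$. There are $\binom{k+d-1}{d-1}\gg\ell^{d-1}$ such shapes, so some choice of shifts gives (19). ∎

**Proof of Theorem 3.** Write $e_q:=e_q(U_m)$ and $N:=(\ln m)^{d-1}$. We may assume $e_\infty<\infty$.

Suppose that $\nu$ has total variation $O(1)$ and that $|\nu_I|\ll2^{-(\ell+|s|)/2}$ for all $s$ and $I\in\rho(s)$. Let $f\in\mathbf B$ be a finite sum, and let $g=U_mf$ have index set $\Lambda$. By the Cauchy–Schwarz and Bessel inequalities,
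$$\sum_{I\notin\Lambda}f_I\nu_I=\int(f-g)\,d\nu-\sum_{I\in\Lambda}(f_I-g_I)\nu_I\ll e_\infty+(m2^{-\ell})^{1/2}e_2 . \tag{21}$$

Take $\nu$ from Lemma 4 and put
$$f:=c\,2^{-r\ell}\ell^{-(d-1)/\theta}\sum_{|s|=\ell+ad}\ \sum_{I\in\rho(s)}(\operatorname{sgn}\nu_I)\psi_I,$$
with $c>0$ so small that $f\in\mathbf B$. Removing $m$ terms reduces the sum in (19) by $O(m2^{-\ell})$. Let $\ell_m$ be the least $\ell\in3b\mathbb N$ with $2^\ell\ell^{d-1}\ge Cm$, where $C$ is a large constant. Then $2^{\ell_m}\asymp m/N$. For all $\ell\in3b\mathbb N$ with $\ell\ge\ell_m$, (21) gives
$$2^{-r\ell}\ell^{(d-1)(1-1/\theta)}\ll e_\infty+(m2^{-\ell})^{1/2}e_2 . \tag{22}$$

*Part (i).* The sum over $\Lambda$ in (21) vanishes. So (22) holds without its last term, and $\ell=\ell_m$ gives (7).

*Part (iii).* Here $\theta>1$, so the left side of (22) is $\gg2^{-r\ell}N^{1-1/\theta}$. Choose the least $\ell\ge\ell_m$ in $3b\mathbb N$ with
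$$2^{(1/2-r)\ell}N^{1-1/\theta}\ge C'\sqrt m\,e_2, \tag{23}$$
where $C'$ is so large that the last term of (22) can be absorbed. Then $e_\infty\gg2^{-r\ell}N^{1-1/\theta}$.

Theorem 2 gives $\sqrt m\,e_2\gg2^{(1/2-r)\ell_m}N^{1-1/\theta}$. By this and the minimality of $\ell$, the two sides of (23) have the same order. Eliminating $\ell$ gives $e_\infty^{1-2r}e_2^{2r}\gg m^{-r}N^{1-1/\theta}$.

In the present range $\gamma_*=\gamma'-1/2\ge\gamma>0$. By (11),
$$e_2(A_m)\ll m^{-r}(\ln m)^{\gamma'-1/2},\qquad e_\infty(A_m)\ll m^{-r}(\ln m)^{\gamma'} .$$
Since $\gamma'-r=(d-1)(1-1/\theta)$, the algorithm $A_m$ attains the lower bound.

*Part (ii).* By assumption and Theorem 2, $e_2\ll C_0m^{-r}N^{r+1/2-1/\theta}$. For $r<1/2$, substituting this into (iii) gives (7).

Let $r=1/2$, so that again $\theta>1$. We use $K$ levels at once, where $K\le\ln m$. Put $l_k:=\ell_m+3bk$ for $1\le k\le K$, and $\ell:=l_K$. Let $\nu^k$ be the measure of Lemma 4 for $l_k$. For signs $\epsilon_k$ define
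$$\nu:=\sum_{k=1}^K\epsilon_k2^{(l_k-\ell)/2}\nu^k,\qquad f:=c\,(KN)^{-1/\theta}\sum_{k=1}^K2^{-l_k/2}\sum_{|s|=l_k+ad}\ \sum_{I\in\rho(s)}(\operatorname{sgn}\nu_I)\psi_I .$$
For a small $c$ independent of $K$, we have $f\in\mathbf B$. Summing geometric series and using (18), we see that $\nu$ satisfies the hypotheses of (21) uniformly in $K$.

For independent uniform signs, convexity gives $\mathbb E|\nu_I|\ge2^{(l_k-\ell)/2}|\nu_I^k|$ for every $k$. By (19), some choice of signs therefore satisfies
$$\sum_If_I\nu_I\gg(KN)^{1-1/\theta}2^{-\ell/2}.$$
Each summand is $O((KN)^{-1/\theta}2^{-\ell/2-\ell_m})$. Since $m2^{-\ell_m}\asymp N$, any $m$ summands make up a fraction $O(1/K)$ of this lower bound. For large $K$, (21) thus gives
$$(KN)^{1-1/\theta}\ll2^{\ell/2}e_\infty+\sqrt m\,e_2\ll2^{\ell/2}e_\infty+C_0N^{1-1/\theta}.$$
As $\theta>1$, we can fix $K$, depending on $C_0$, so that the last term is absorbed. Then $2^\ell\asymp m/N$, and (7) follows for $m\ge e^K$. For the finitely many smaller $m$, it follows from $e_\infty\ge\sigma_m(\mathbf B,\Psi)_\infty>0$. ∎

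## 4. Acknowledgements

Several ingredients come from earlier work. Ranking coefficients within blocks under a summable budget is taken from [3, 15]. Unbiased sampling of an expansion is Maurey's method [10]. Randomized rounding of wavelet coefficients was used by Garofalakis and Gibbons [5], and the deterministic choice in Step 3 is the method of conditional expectations [11].

The exponents $\gamma+1/2$ and $\gamma'$ occur for other approximation quantities in [1, 2, 13, 14]. The count of common dyadic boxes in part (a) of Lemma 3 is a variant of [2, Lemmas 2.3 and 2.4]. Testing against the error of a cubature rule is used in [7] for hyperbolic crosses. The point set underlying Lemma 4 is a digital net of Faure–Niederreiter type [9].
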